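\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\setcitestyle{authoryear,open={[},close={]}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Which Side Information Solves the Search Problem\\ in Gaussian Mixtures?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the search problem of Ray, Neeman, Sanghavi and Shakkottai, one has a hint about one component of a mixture and wants to learn that component alone. For general Gaussian mixtures, we determine which hints make this possible at a cost that does not depend on the number or the conditioning of the other components.

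Suppose the target has weight $\alpha$ and maximizes a known function $\inr v\mu+\tr(V\Sigma)$ by a fixed margin. The sample complexity at accuracy $\epsilon$ is decided by how the polynomial $\inr vx+x^TVx$ factors over the reals. If it is a product of two linear forms, the complexity is polynomial in $1/(\alpha\epsilon)$. If it is a product of a linear form and an affine form with non-zero constant term, the complexity is $\exp(\Theta(\log^2\frac1{\alpha\epsilon}))$. Otherwise no sample size suffices. The same trichotomy holds for convex hints, and our algorithms use a number of samples linear in the dimension $d$. For the original hint, in which the target's mean leads by $\Delta$ along a known direction, we find the exact exponent: the complexity is $d\exp\big((\pi+o(1))\frac{\sigma^2}{\Delta^2}\log^2\frac1{\alpha\epsilon}\big)$, where $\sigma^2$ is the target's own variance in that direction.
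\end{abstract}

\section{Introduction}

A data set may mix very many populations while only one of them is of interest. \cite{RNSS} called the task of learning that one population, given side information about it, the {\bf search problem}. They asked whether it can be solved with fewer samples and less computation than learning the whole mixture.

Their side information is a vector $v$ that has a larger inner product with the target's parameter than with any other. Their algorithms are faster than tensor decomposition, but the guarantees still involve the whole mixture. All $k$ parameter vectors must be linearly independent, the error bound grows as the $k$th singular value of a moment matrix shrinks, and the components of their Gaussian mixture model are spherical. Two irrelevant components that nearly coincide are enough to make the bounds vacuous.

This leaves the statistical question open. Can a hint free us from the rest of the mixture? If it can, which hints do so, and at what price?

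{\bf Main contributions:}
We answer these questions for mixtures of any number of Gaussians with unknown, unequal covariances. This class contains three of the four models of \cite{RNSS}: spherical mixtures, mixed linear regression and subspace clustering.

First, we classify convex hints (Theorem~\ref{thm:main}) and linear hints (Corollary~\ref{cor:linear}). Search is polynomial, quasi-polynomial with exponent exactly $\log^2$, or impossible. A hint is usable precisely when it implies that the target maximizes a function of the form $\inr u{w_0\mu+\Sigma w}$. The three Gaussian hints of \cite{RNSS} all have this form. The equally natural hint that the target has the largest total variance does not. The classification rests on a separation theorem (Theorem~\ref{thm:sep}): either such a function separates a Gaussian from a convex set of parameters, or that Gaussian is an exact signed mixture of Gaussians arbitrarily close to the set.

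Second, for the original vector hint we determine the sample complexity, including the constant $\pi$ in the exponent (Theorem~\ref{thm:pi}). The optimal estimator is a weighted average of the samples. Apart from the hint, it requires of the other components only that the data have bounded fourth moments.

\subsection{Related Work}

{\bf Learning the whole mixture:}
Tensor methods learn spherical mixtures with linearly independent means \citep{HK,AGHKT}. For general mixtures, parameter learning needs a number of samples exponential in $k$ \citep{MV}, and statistical query algorithms have complexity $d^{\Omega(k)}$ even for density estimation \citep{DKS}. For mixed regression with standard Gaussian covariates, \cite{CQW} recently obtained polynomial time density estimation under a common noise level, and exact recovery in the absence of noise.

{\bf Learning one component:}
The closest results concern the empirical null in multiple testing, where the data are univariate. \cite{JC} isolate the component of smallest variance by evaluating the characteristic function at a high frequency; \cite{CLS} use a related idea for mixed regression. \cite{JPW} isolate the component with the extreme mean by evaluating the moment generating function at a multiple of $1+\ii$. Our Algorithm~\ref{alg:tilt} is a multivariate form of these ideas. When $d=1$ and $w=0$, its upper bound is essentially contained in the bias and variance estimates of \cite{JPW}. They assume a bound on all variances and ask whether it can be relaxed, which Algorithm~\ref{alg:mellin} does in the presence of a gap. When all components share a variance, minimax rates are known under one-sided and two-sided mean shifts \citep{CDRV,KG}; see also \cite{DIKL} for other noise laws and \cite{LLR} for isolated atoms. To our knowledge, the classification, the matching lower bounds and the optimal estimator given here are new.

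{\bf Identifiability and tools:}
Infinite location-scale Gaussian mixtures are not identifiable in general \citep{Teicher}. \cite{NN} use the heat equation to characterize the univariate parameter sets on which the entire mixing measure is identifiable. We ask about a single atom outside the convex hull of the rest, and the obstruction we find exists only for $d\ge2$. Theorem~\ref{thm:sep} combines a geometric inequality with an instance of the fundamental principle of \cite{Ehrenpreis}, which we derive by the singular weight method of H\"ormander and Bombieri. Lower bounds by moment matching are standard \citep{WY,CDRV}, as is the use of the Mellin transform for scale mixtures \citep{BG}.

\section{Basic Idea and Algorithms}

{\bf Setting:}
Let $\Theta$ be the vector space of pairs $\theta=(m,S)$, where $m\in\R^d$ and $S$ is a symmetric $d\times d$ matrix. Put $\|\theta\|=\|m\|+\|S\|$, using the Euclidean and operator norms. We observe $n$ independent samples from
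\[
P=\sum_{j=1}^k\alpha_j\,\N(\theta_j),\qquad\theta_j=(\mu_j,\Sigma_j),
\]
where $k$ is finite but unknown and unrestricted. The target is component $1$, and $\alpha_1\ge\alpha$.

{\bf Side information:}
A \emph{hint} is a known set $\mathcal H\subset\Theta$ such that $\theta_j-\theta_1\in\mathcal H$ for all $j\ne1$. A \emph{linear hint} says that $L(\theta_1)\ge L(\theta_j)+\Delta$ for a linear functional $L$ and a margin $\Delta>0$. For example, if $\inr{\mu_1}v>0$, the condition $\inr{\mu_1}v\ge(1+\delta)\inr{\mu_j}v$ of \cite{RNSS} gives the linear hint $L(m,S)=\inr vm$ with $\Delta=\frac\delta{1+\delta}\inr{\mu_1}v$.

{\bf Search problem:}
Let $n^*(\alpha,\epsilon)$ be the least $n$ for which some estimator achieves $\|\hat\theta-\theta_1\|\le\epsilon$ with probability at least $2/3$, on every mixture that obeys the hint and has $\max_j\|\theta_j\|\le R$. Throughout,
\[
\Lambda=\log\frac1{\alpha\epsilon}.
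\]
We write $\hat\E$ for a sample average and $K_\eta$ for the closed $\eta$-neighbourhood of $K\subset\Theta$. The density of $\N(0,s)$ is $\phi_s$, and $\phi=\phi_1$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The Classification}

A \emph{product functional} is a linear functional on $\Theta$ of the form
\[
L(m,S)=\inr u{w_0m+Sw},\qquad u,w\in\R^d,\ w_0\in\R .
\]
If $w_0=0$ we call it a \emph{covariance functional}. A functional is \emph{negative on $K$} if it is strictly negative at every point of $K$.

\begin{theorem}\label{thm:main}
Let $K\subset\Theta$ be non-empty, compact and convex. Let the hint be $K_\eta$, where $\eta>0$ is sufficiently small, and let $R$ be sufficiently large. There is $\epsilon_0>0$ such that the following holds for all $\alpha\le1/2$ and $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] If some covariance functional is negative on $K$, then $c\Lambda\le\log n^*\le C\Lambda$.
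\item[(b)] If no covariance functional is negative on $K$ but some product functional is, then $c\Lambda^2\le\log n^*\le C\Lambda^2$.
\item[(c)] If no product functional is negative on $K$, then $n^*=\infty$. For $k\ge3$, mixtures of at most $k$ components require $c\exp(ck^{1/d})$ samples.
\end{enumerate}
The constants depend only on $K,\eta,R,d$. The lower bounds hold even if only $\mu_1$ is to be estimated.
\end{theorem}

Passing to $K_\eta$ excludes knowledge of infinite precision, such as exact equality of the covariances. Linear hints need no such thickening. To a functional $L(m,S)=\inr vm+\tr(VS)$ we attach the polynomial $q_L(x)=\inr vx+x^TVx$.

\begin{corollary}\label{cor:linear}
Fix a linear hint with $L\ne0$. For $R$ sufficiently large, $\alpha\le1/2$ and $\epsilon$ sufficiently small,
\[
\log n^*=\begin{cases}
\Theta(\Lambda)&\text{if }q_L(x)=\inr ux\inr wx\text{ for some }u,w\in\R^d,\\
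\Theta(\Lambda^2)&\text{if }q_L(x)=\inr ux\,(1+\inr wx)\text{ for some }u,w\in\R^d,\\
\infty&\text{otherwise.}
\end{cases}
\]
In the last case, mixtures of at most $k\ge3$ components require $c\exp(c\sqrt k)$ samples.
\end{corollary}

Both results are proved in Appendix~\ref{app:lower}. The next two subsections explain where product functionals come from.

\subsection{The Tilting Method}

For $\theta=(m,S)$ and $z=p+\ii q\in\C^d$, define $\theta[z]=m^Tz+\frac12z^TSz$. Transposes never include conjugation. A sample $X\sim\N(\theta)$ satisfies $\E e^{z^TX}=e^{\theta[z]}$. Weighting the data by $e^{z^TX}$ therefore multiplies the weight of component $j$ by a number of modulus $e^{\re\theta_j[z]}$, where
\begin{equation}\label{eq:re}
\re\theta[z]=\inr pm+\tfrac12(p+q)^TS(p-q).
\end{equation}
If $z$ makes the target dominate, its parameters can be read from the weighted mean and covariance.

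\begin{algorithm}[ht]
\caption{The tilting method.}\label{alg:tilt}
\begin{algorithmic}[1]
\Require $n$ samples, $z\in\C^d$
\Ensure $\hat\theta=(\hat\mu,\hat\Sigma)$
\State give each sample the weight $W=e^{z^TX}$, replaced by $0$ if its modulus exceeds $(n/d)^{1/4}$
\State let $\hat m=\hat\E[WX]/\hat\E[W]$ and $\hat\Sigma=\re\big(\hat\E[WXX^T]/\hat\E[W]-\hat m\hat m^T\big)$
\State return $\hat\mu=\re\hat m-\hat\Sigma\re z$ and $\hat\Sigma$
\end{algorithmic}
\end{algorithm}

Up to a positive factor, a non-zero product functional can be written with $\|u\|=1$ and either $w_0=1$, or $w_0=0$ and $\|w\|=1$. We use this normalization in the next two statements.

\begin{theorem}\label{thm:tilt}
Suppose a product functional gives a linear hint with margin $\Delta\le1$, and $\max_j\|\theta_j\|\le R$ with $R\ge1$. Let $\epsilon\le1$ and $\ell=C_0\log\frac{2R(1+\|w\|)}{\alpha\epsilon\Delta}$. With $z$ as in Lemma~\ref{lem:z}, Algorithm~\ref{alg:tilt} runs in time $O(nd^2)$ and returns $\|\hat\theta-\theta_1\|\le\epsilon$ with probability at least $2/3$, provided that
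\[
n\ge d\exp\Big(CR\Big(\frac\ell\Delta+\frac{R^2}{\Delta^2}\Big)\Big)\ \text{ if }w_0=0,
\qquad
n\ge d\exp\Big(\frac{CR(\ell+R\|w\|^2)^2}{\Delta^2}\Big)\ \text{ if }w_0=1 .
\]
Here $C_0$ and $C$ are universal. The term $R^2/\Delta^2$ can be omitted if all the means are equal.
\end{theorem}

The finite-sample analysis is in Appendix~\ref{app:tilt}. The two rates come from the size of $z$ in the following lemma, which is of order $\sqrt\ell$ in one case and $\ell$ in the other.

\begin{lemma}\label{lem:z}
Let $L$ be a normalized product functional, let $\ell>0$, and set
\begin{align*}
z&=\sqrt{a/2}\,\big((u+w)+\ii(u-w)\big),&a&=2\ell/\Delta+32R^2/\Delta^2,&&\text{if }w_0=0,\\
z&=au+\ii(au-w),&a&=(\ell+R\|w\|^2)/\Delta,&&\text{if }w_0=1.
\end{align*}
Then $\re\theta[z]\le-\ell$ whenever $L(\theta)\le-\Delta$ and $\|\theta\|\le2R$. If $w_0=0$ and $m=0$, then $a=2\ell/\Delta$ suffices.
\end{lemma}
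\begin{proof}
In the first case $\|z\|^2=2a$, and \eqref{eq:re} gives $\re\theta[z]=aL(\theta)+\inr pm\le-a\Delta+2R\sqrt{2a}\le-a\Delta/2$. In the second case it gives $\re\theta[z]=aL(\theta)-\frac12w^TSw\le-a\Delta+R\|w\|^2$.
\end{proof}

\subsection{The Separation Theorem}

We now show that when tilting fails, every method fails. For a compactly supported signed measure $\nu$ on $\Theta$, write $\|\nu\|_1$ for its total variation and
\[
F_\nu(z)=\int e^{\theta[z]}\,d\nu(\theta).
\]
We identify integrable functions with measures. Convolving two measures multiplies their transforms. If $F_\nu\equiv1$, then characteristic functions show that $\N(\theta_0)=\int\N(\theta_0+\theta)\,d\nu(\theta)$, as long as all the covariances involved are positive semi-definite.

\begin{theorem}\label{thm:sep}
For a non-empty compact convex set $K\subset\Theta$, exactly one of the following holds.
\begin{enumerate}
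\item[(i)] Some product functional is negative on $K$.
\item[(ii)] For every $\eta>0$ there is a smooth real function $\nu$, supported in $K_\eta$, with $F_\nu\equiv1$.
\end{enumerate}
\end{theorem}

We begin with the case $K=\{0\}$, which is a mean value property of the heat equation.

\begin{lemma}\label{lem:rho}
For every $\eta>0$ there is a smooth real function $\rho$, supported in $\{\|\theta\|\le\eta\}$, with $F_\rho\equiv1$.
\end{lemma}
\begin{proof}
First let $d=1$ and $\theta=(t,s)$. The function $\Phi(t,s)=\phi_{-s}(t)1_{\{s<0\}}$ is smooth away from the origin and satisfies $\mathcal D\Phi=\delta_0$, where $\mathcal D=-\partial_s-\frac12\partial_t^2$. Let $\chi$ be a smooth cutoff of small support that equals $1$ near the origin. Then $\rho_1=\delta_0-\mathcal D(\chi\Phi)$ is smooth. The adjoint of $\mathcal D$ annihilates $e^{tz+sz^2/2}$, so $F_{\rho_1}\equiv1$.

For general $d$, take finitely many unit vectors $u_l$ such that the $u_lu_l^T$ span the symmetric matrices. Push the product of copies of $\rho_1$ forward under the linear surjection $(t_l,s_l)_l\mapsto(\sum t_lu_l,\sum s_lu_lu_l^T)$. The result is smooth, has support as small as we like, and has transform $\prod_lF_{\rho_1}(u_l^Tz)=1$.
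\end{proof}

We use two classical theorems.
\begin{itemize}
\item \cite[Theorem 4.4.2]{H90}. Let $\varphi$ be plurisubharmonic on $\C^N$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial f=g$ has a solution with $\int|f|^2e^{-\varphi}(1+|\zeta|^2)^{-2}<\infty$.
\item Paley--Wiener--Schwartz \citep[Theorem 7.3.1]{H83}. Let $h$ be the support function of a compact convex set. An entire function with $|U(\zeta)|\le C(1+|\zeta|)^Ce^{h(\re\zeta)}$ is the Laplace transform of a distribution supported in that set.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
If (i) holds, then the functional is at most $-\Delta<0$ on $K_\eta$ for small $\eta$. By Lemma~\ref{lem:z}, every $\nu$ supported in $K_\eta$ has $\inf_z|F_\nu(z)|=0$, so (ii) fails. Now assume that (i) fails, fix $\eta$, and let $r=\max_K\|\theta\|$.

{\bf Step 1: no tilt suppresses all of $K_{\eta/2}$.} We claim that
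\begin{equation}\label{eq:notilt}
\max_{\theta\in K_{\eta/2}}\re\theta[z]\ge-\frac{r^2}{4\eta}\qquad\text{for all }z\in\C^d.
\end{equation}
Changing the sign of $q$ does not affect \eqref{eq:re}, so assume $\|p-q\|\le\|p+q\|$. Put $u=(p+q)/2$ and $w=p-q$. Then $\|u\|\ge\|w\|/2$ and
\[
\re\theta[z]=\inr u{m+Sw}+\tfrac12\inr wm .
\]
The first term is a product functional, so it is non-negative at some $\theta\in K$. A suitable reflection $S'$ satisfies $\|S'\|=1$ and $u^TS'w=\|u\|\|w\|$. At the point $\theta+(0,\frac\eta2S')$, the right side is therefore at least $\frac\eta4\|w\|^2-\frac r2\|w\|$. This proves \eqref{eq:notilt}.

{\bf Step 2: extension.} Give $\Theta$ the inner product $m^Tm'+\tr(SS')$. Its complexification is $\C^{d+D}$ with $D=d(d+1)/2$. We write its points as $\zeta=(z,Z)$ and its Hermitian norm as $|\cdot|$. Let $h$ be the support function of $K_{\eta/2}$, and put $W=Z-\frac12zz^T$. On $\{W=0\}$, the bilinear pairing of $\theta$ with $\zeta$ equals $\theta[z]$. Since $h$ is Lipschitz, \eqref{eq:notilt} gives
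\begin{equation}\label{eq:tube}
h(\re\zeta)\ge-C\qquad\text{when }|W|\le1.
\end{equation}
Let $\chi(W)$ be a smooth cutoff that equals $1$ for $|W|\le1/2$ and $0$ for $|W|\ge1$. Set
\[
g=\bar\partial\big(\chi(W)\big),\qquad\varphi=2h(\re\zeta)+2D\log|W|+(d+D+2)\log(1+|\zeta|^2).
\]
The weight $\varphi$ is plurisubharmonic. The form $g$ is supported in $\{1/2\le|W|\le1\}$ and satisfies $|g|\le C(1+|\zeta|)$, so $\int|g|^2e^{-\varphi}<\infty$ by \eqref{eq:tube}. Let $f$ be H\"ormander's solution. Then $U=\chi(W)-f$ is entire, and in particular $f$ is continuous. The pair $(z,W)$ is a system of coordinates, and $|W|^{-2D}$ is not integrable near the origin of $\C^D$. Hence $f=0$, and so $U=1$, on $\{W=0\}$.

The bound on $f$, the inequality $|W|\le C(1+|\zeta|)^2$ and \eqref{eq:tube} show that $\int|U|^2e^{-2h(\re\zeta)}(1+|\zeta|)^{-C}<\infty$ for some $C$. The mean value inequality on unit balls turns this into $|U(\zeta)|\le C(1+|\zeta|)^Ce^{h(\re\zeta)}$. Thus $U$ is the Laplace transform of a distribution $T$ supported in $K_{\eta/2}$, and $T(\theta\mapsto e^{\theta[z]})=1$ for all $z$.

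{\bf Step 3: smoothing.} Take $\rho$ from Lemma~\ref{lem:rho} with radius $\eta/2$, and let $\nu=\re(T*\rho)$. This function is smooth and supported in $K_\eta$. It satisfies $F_\nu(z)=1$ for real $z$, and hence for all $z$.
\end{proof}

\subsection{The Mellin Method}

We return to the vector hint and ask for its exact cost. Fix a unit vector $v$, and consider all finite Gaussian mixtures with $\alpha_1\ge\alpha$ and
\begin{equation}\label{eq:class}
\inr{\mu_1-\mu_j}v\ge\Delta\ \ (j\ne1),\qquad v^T\Sigma_1v\le\sigma^2,\qquad\|\theta_1\|\le R,\qquad\sup_{\|u\|=1}\E\inr uX^4\le R^4.
\end{equation}
The other components may now have arbitrarily large means and variances. Let $n_v^*(\alpha,\epsilon,d)$ be the number of samples needed to estimate $\mu_1$ within $\epsilon$, with probability at least $2/3$, over this class.

Exponential weights are unsuitable here, because one wide component can make their variance enormous. We use a complex power instead. For a parameter $a>0$, let
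\[
\tau=2a^2,\qquad\beta=1+\ii\tau,\qquad\psi(x)=x^\beta1_{\{x>0\}},\qquad\xi=\tau^2e^{-\pi\tau/4}.
\]

\begin{algorithm}[ht]
\caption{The Mellin method.}\label{alg:mellin}
\begin{algorithmic}[1]
\Require $n$ samples, $v,\Delta,\sigma,R,\alpha,\epsilon$, and a slack $\gamma\in(0,1)$
\Ensure $\hat\mu$
\State add independent $\N(0,\gamma\sigma^2vv^T)$ noise to each sample $X$, and let $T=\inr vX$
\State let $a=(1+\gamma)\sigma\Lambda/\Delta$
\State find the largest $b\in a^{-1}\mathbb Z\cap[-R-\Delta,R]$ for which $\hat A=\hat\E\,\psi'(T-b)$ satisfies $|\hat A|\ge\tau\xi/\epsilon$
\State give each sample the real weight $W=\im\big(\psi(T-b)/\hat A\big)$
\State return $\hat\mu=\hat\E[WX]/\hat\E[W]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pi}
Fix $\Delta,\sigma>0$ and $R\ge R_0(\Delta,\sigma)$. As $\epsilon\to0$, uniformly in $d\ge2$ and $\alpha\le1/4$,
\[
n_v^*(\alpha,\epsilon,d)=d\,\exp\Big((\pi+o(1))\frac{\sigma^2}{\Delta^2}\log^2\frac1{\alpha\epsilon}\Big).
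\]
For each fixed $\gamma$ and all $d\ge1$, Algorithm~\ref{alg:mellin} attains the constant $\pi(1+\gamma)^2$ in time $O(n(d+\Lambda))$.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:mellin} and the lower bound in Appendix~\ref{app:pi}. The method works because $\psi$ nearly annihilates every Gaussian whose mean is at most zero, whatever its variance. By homogeneity it is enough to study
\[
G(y)=\int\psi(x)\phi(x-y)\,dx .
\]

\begin{lemma}\label{lem:left}
If $\tau$ is sufficiently large, then $|G(y)|\le\xi$ and $|G'(y)|\le\xi$ for all $y\le0$.
\end{lemma}
\begin{proof}
Rotate the contour to $x=re^{\ii\vartheta}$, where $\vartheta=\pi/4-1/\tau$. On this ray $|x^{\ii\tau}|=e^{1-\pi\tau/4}$. For $y\le0$ we also have $\re(x-y)^2\ge r^2\cos2\vartheta\ge r^2/\tau$. Hence $|G(y)|\le C\tau e^{-\pi\tau/4}$. The same argument applied to $G'(y)=\beta\int_0^\infty x^{\ii\tau}\phi(x-y)\,dx$ gives $|G'(y)|\le C\tau^{3/2}e^{-\pi\tau/4}$.
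\end{proof}

For $y>0$, on the other hand, $|G(y)|$ grows like $e^{ay}$ (Lemma~\ref{lem:right}). The target thus stands out by a factor of about $e^{a\Delta/\sigma}$, which must exceed $1/(\alpha\epsilon)$. Measuring averages to accuracy $\xi$ takes about $e^{\pi a^2}$ samples per dimension. Together these give the exponent in Theorem~\ref{thm:pi}.

\section{Specific Models}

In this section $v$ is a unit vector and $\Delta\le1$.

\subsection{Gaussian Mixtures}

{\bf The model:} The covariances are unknown and unequal, and $k$ may exceed $d$.

{\bf Hints that work:} A target with the largest mean along $v$ is found at the cost given by Theorem~\ref{thm:pi}. A target with the largest or smallest variance along $v$, or the largest covariance between two given features, is found at polynomial cost.

{\bf Hints that fail:} Let $d\ge2$. If the target has the largest trace, then $q_L=\|x\|^2$ does not factor, and Corollary~\ref{cor:linear} gives $n^*=\infty$. The same is true if the target maximizes the mean of the first feature plus the variance of the second, since then $q_L=x_1+x_2^2$. Either of these two summands alone would be a usable hint.

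\subsection{Mixed Regression}

{\bf The model:} We observe $x\sim\N(0,I)$ and $y=\inr x{\beta_j}+\N(0,\sigma_j^2)$, with $\|\beta_j\|\le1$ and unknown noise levels $\sigma_j\le1$. The hint is $\inr{\beta_1-\beta_j}v\ge\Delta$.

{\bf The functional:} The pair $(x,y)$ is a mixture of centered Gaussians, and $\inr{\beta_j}v=(v,0)^T\Sigma_j(0,1)$ is a covariance functional. Since $\beta_1$ is a block of $\Sigma_1$, Theorem~\ref{thm:tilt} recovers it from $d\,(2/(\alpha\epsilon\Delta))^{O(1/\Delta)}$ samples, for any $k$.

\subsection{Subspace Clustering}

{\bf The model:} The components are $\N(0,U_jU_j^T+\sigma^2I)$, where $U_j$ has orthonormal columns and $\sigma\le1$. The hint is $\|U_1^Tv\|^2\ge\|U_j^Tv\|^2+\Delta$.

{\bf The functional:} Here $L=v^TSv$, so $\Sigma_1$ and its top eigenspace are recovered from $d\,(2/(\alpha\epsilon\Delta))^{O(1/\Delta)}$ samples. The subspaces may intersect and may have different dimensions. The guarantee of \cite{RNSS} needs independent subspaces and a ratio greater than $3$ between the squared projections.

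\subsection{Comparison}

Take $\alpha=1/k$ and fix $\epsilon,\Delta,R$. Search then costs $d\,k^{O(\log k)}$ samples with a vector hint and $d\,k^{O(1)}$ samples with a covariance hint. This contrasts with the bounds exponential in $k$ for learning a general mixture \citep{MV,DKS}.

For spherical mixtures with well-conditioned means, the $n^{-1/2}$ rate of \cite{RNSS} is better than ours, and so is their dependence on the margin. Theorem~\ref{thm:pi} shows that neither feature survives once the other components are arbitrary. For fixed $\alpha$ and $d$, the optimal error is then $\exp\big(-(1+o(1))\frac\Delta\sigma\sqrt{(\log n)/\pi}\big)$.

\section{Conclusion and Discussion}

A convex hint frees the search problem from the rest of a Gaussian mixture exactly when it yields a product functional. The cost is polynomial exactly when that functional can be chosen to ignore the means. Our lower bounds concern general Gaussian mixtures, and structured submodels can be easier. We have not determined the constants in the exponents of Theorem~\ref{thm:main}, and we have not treated topic models.

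\appendix

\section{Finite-sample Analysis of the Tilting Method}\label{app:tilt}

We prove Theorem~\ref{thm:tilt}. Constants in this appendix are universal. Put $\tilde X=(1,X)$, $\Gamma=R(1+\|z\|)$, $Q=e^{R(1+\|z\|^2)}$ and $m_j=\mu_j+\Sigma_jz$. Differentiating the moment generating function gives
\[
M:=\E\big[e^{z^TX}\tilde X\tilde X^T\big]=\sum_j\alpha_je^{\theta_j[z]}M_j,\qquad
M_j=\begin{pmatrix}1&m_j^T\\m_j&m_jm_j^T+\Sigma_j\end{pmatrix}.
\]
Here $\|m_j\|\le\Gamma$ and $\|M_j\|\le3\Gamma^2$.

Let $\hat M=\hat\E[W\tilde X\tilde X^T]$ and $B=(n/d)^{1/4}$. For a real unit vector $y$, the variable $\inr y{\tilde X}$ is sub-Gaussian with constant $CR$. So the real and imaginary parts of $W\inr y{\tilde X}^2$ are sub-exponential with constant $CBR^2$. Since $n\ge d$, Bernstein's inequality and a union bound over a $1/4$-net give $\|\hat M-\E\hat M\|\le CBR^2\sqrt{d/n}$ with probability at least $2/3$. The truncation bias satisfies
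\[
|y^T(\E\hat M-M)y|\le B^{-1}\big(\E|e^{z^TX}|^4\big)^{1/2}\big(\E\inr y{\tilde X}^4\big)^{1/2}\le Q^C/B .
\]
Hence $\|\hat M-M\|\le Q^C(d/n)^{1/4}$. We also have $|\alpha_1e^{\theta_1[z]}|\ge\alpha/Q$. Applying Lemma~\ref{lem:z} to each $\theta_j-\theta_1$, we obtain
\[
\Big\|\frac{\hat M}{\alpha_1e^{\theta_1[z]}}-M_1\Big\|\le\delta:=\frac{3\Gamma^2e^{-\ell}+Q^C(d/n)^{1/4}}\alpha .
\]
The output of the algorithm does not change if $\hat M$ is multiplied by a non-zero scalar. For $\delta\le1/2$ we therefore get, in turn,
\[
\|\hat m-m_1\|\le C\Gamma\delta,\qquad\|\hat\Sigma-\Sigma_1\|\le C\Gamma^2\delta,\qquad\|\hat\mu-\mu_1\|\le C\Gamma^3\delta .
\]
In both cases of Lemma~\ref{lem:z}, $\Gamma\le C\ell R^2(1+\|w\|)^2/\Delta$. So the first term of $\delta$ contributes at most $\epsilon/2$ once $C_0$ is large. The second contributes at most $\epsilon/2$ if $n\ge dQ^C/(\alpha\epsilon)^4$. Finally, $\|z\|^2=2a$ if $w_0=0$, and $\|z\|\le2a+\|w\|\le3a$ if $w_0=1$. Substituting the values of $a$ gives the stated sample sizes. \qed

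\section{Proof of the Classification}\label{app:lower}

The first lemma says that agreement of low-order moments makes two mixtures close.

\begin{lemma}\label{lem:match}
Let $r\ge1$ and $\theta_0=(0,4rI)$. If $\nu$ is supported in $\{\|\theta\|\le r\}$ and $F_\nu(z)=O(\|z\|^N)$ as $z\to0$, then
\[
\Big\|\int\N(\theta_0+\theta)\,d\nu(\theta)\Big\|_1\le C(d,r)\,2^{-N/2}\|\nu\|_1 .
\]
\end{lemma}
\begin{proof}
After rescaling, $\theta_0=(0,I)$, and $\|m\|\le r$ and $\|S\|\le1/4$ on the support of $\nu$. Let $f$ be the density of the signed mixture and $f_0$ the standard Gaussian density. Then $f/f_0\in L^2(f_0)$, and
\[
F_\nu(z)=\int e^{z^Tx-z^Tz/2}f(x)\,dx=\sum_{|J|\ge N}a_Jz^J,
\]
where $J$ runs over multi-indices. The kernel is the generating function of the Hermite polynomials. Cauchy--Schwarz and Parseval's identity therefore give
\[
\|f\|_1^2\le\int\frac{f^2}{f_0}=\sum_JJ!\,|a_J|^2\le2^{-N}\sum_J2^{|J|}J!\,|a_J|^2=\frac{2^{-N}}{\pi^d}\int_{\C^d}|F_\nu(\sqrt2z)|^2e^{-\|z\|^2}.
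\]
Since $|F_\nu(\sqrt2z)|^2\le\|\nu\|_1^2\,e^{3r\|z\|+\|z\|^2/2}$, the last integral is at most $C\|\nu\|_1^2$.
\end{proof}

The second lemma says that a fixed shift of the mean can be imitated to order $N$ by small changes of mean and variance, at a cost of only $e^{C\sqrt N}$. This is the source of the exponent $\Lambda^2$.

\begin{lemma}\label{lem:shift}
Let $d=1$, $|t_0|\le r$, $\eta>0$ and $N\ge1$. There is a signed measure $\kappa$ on $\{|t|+|s|\le2\eta\}$ with $F_\kappa(z)=e^{t_0z}+O(|z|^N)$ and $\|\kappa\|_1\le Ce^{C\sqrt N}$, where $C=C(r,\eta)$.
\end{lemma}
\begin{proof}
Consider a polynomial of degree at most $N$ that is bounded by $1$ on $[-\eta,\eta]$. By Bernstein's growth inequality it is bounded by $e^{N|s|/\eta}$ at every $s\in\C$. By Cauchy's estimate its $j$th coefficient is then at most $(eN/\eta)^j/j!$ in absolute value. For $0\le j\le N$, the Hahn--Banach theorem gives a signed measure on $[-\eta,\eta]$, of at most this total variation, whose $j$th moment is $1$ and whose other moments up to order $N$ vanish.

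Multiply this measure by $2^jj!$, place it on the line $t=0$, and call the result $\kappa_j$. Then
\[
F_{\kappa_j}(z)=z^{2j}+O(|z|^{2N+2}),\qquad\|\kappa_j\|_1\le(2eN/\eta)^j .
\]
With $\rho$ from Lemma~\ref{lem:rho}, convolution with $-\partial_t\rho$ multiplies a transform by $z$. So the measure
\[
\kappa=\sum_{j=0}^N\Big(\frac{t_0^{2j}}{(2j)!}\,\kappa_j-\frac{t_0^{2j+1}}{(2j+1)!}\,\kappa_j*\partial_t\rho\Big)
\]
has the required transform, and $\|\kappa\|_1\le(1+r\|\partial_t\rho\|_1)\cosh\big(r\sqrt{2eN/\eta}\big)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

A functional that is negative on $K$ is at most $-\Delta<0$ on $K_\eta$ for small $\eta$. The upper bounds therefore follow from Theorem~\ref{thm:tilt}.

For the lower bounds, let $\eta\le1$, $r=1+\max_K\|\theta\|$, $R\ge5r$ and $\theta_0=(0,4rI)$. Fix $\theta_*\in K$, and let $\theta_\epsilon=(3\epsilon e_1,0)$ with $3\epsilon\le\eta/8$. Suppose two admissible mixtures have targets $\theta_0$ and $\theta_0+\theta_\epsilon$, and are at total variation distance at most $\delta$. A successful estimator distinguishes them, so it needs $n\ge1/(3\delta)$.

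In case (a), give each of the two targets weight $\alpha$, and put the remaining weight on $\theta_0+\theta_*$. Then $\delta\le C\alpha\epsilon$, as required.

In cases (b) and (c), we claim that for each $N\ge1$ there is a signed measure $\nu$ on $K_{3\eta/4}$, whose positive and negative parts have at most $N^d$ atoms each, such that
\begin{equation}\label{eq:nu}
F_\nu(z)=1-e^{\theta_\epsilon[z]}+O(\|z\|^N),\qquad
\|\nu\|_1\le\begin{cases}C\epsilon\,e^{C\sqrt N}&\text{in case (b)},\\C\epsilon&\text{in case (c)}.\end{cases}
\end{equation}
The bound on the number of atoms can always be arranged. The function $e^{\theta[z]}$ has at most $N^d$ Taylor coefficients of degree below $N$, one of which is the constant $1$. Carath\'eodory's theorem, applied to $\nu^+$ and $\nu^-$ separately, preserves the integrals of these coefficients and does not increase $\|\nu\|_1$.

In case (c), Theorem~\ref{thm:sep} gives a smooth $\nu_0$ on $K_{\eta/8}$ with $F_{\nu_0}\equiv1$. The function $\nu_0-\nu_0(\cdot-\theta_\epsilon)$ is supported in $K_{\eta/4}$ and satisfies \eqref{eq:nu}.

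In case (b), no product functional is negative on $K'=\{(0,S):(m,S)\in K\}$. The construction for case (c) gives a finitely supported measure on $K'_{\eta/4}$ with the required transform and total variation at most $C\epsilon$. Each of its atoms has the form $\theta'+(t_0u,0)$ with $\theta'\in K_{\eta/4}$, $\|u\|=1$ and $|t_0|\le r$. Take $\kappa$ from Lemma~\ref{lem:shift}, with $\eta/4$ in place of $\eta$. Replace the atom by the image of $\kappa$ under $(t,s)\mapsto\theta'+(tu,suu^T)$, scaled by the atom's weight. The new measure lies on $K_{3\eta/4}$, and its transform has changed by $O(\|z\|^N)$. This proves the claim.

Since $F_\nu(0)=0$, the measures $\nu^\pm$ have equal mass. Suppose that $\alpha\|\nu\|_1\le1$, and put $\alpha_*=1-\alpha-\alpha\|\nu\|_1/2\ge0$. Define
\begin{align*}
P&=\alpha\,\N(\theta_0)+\alpha\int\N(\theta_0+\theta)\,d\nu^-(\theta)+\alpha_*\N(\theta_0+\theta_*),\\
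P'&=\alpha\,\N(\theta_0+\theta_\epsilon)+\alpha\int\N(\theta_0+\theta)\,d\nu^+(\theta)+\alpha_*\N(\theta_0+\theta_*).
\end{align*}
Both mixtures obey the hint $K_\eta$ and have at most $N^d+2$ components. Lemma~\ref{lem:match}, applied to $\alpha(\delta_0-\delta_{\theta_\epsilon}-\nu)$, gives $\|P-P'\|_1\le C2^{-N/2}$. Hence $c2^{N/2}$ samples are necessary.

In case (b), the condition $\alpha\|\nu\|_1\le1$ holds with $N=\lfloor c\Lambda^2\rfloor$. In case (c), it holds for every $N$ once $\epsilon\le\epsilon_0$. Letting $N\to\infty$ gives $n^*=\infty$, and taking $N=\lfloor(k-2)^{1/d}\rfloor$ gives the bound for $k$ components. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}

The functional $\inr u{w_0m+Sw}$ has polynomial $\inr ux(w_0+\inr wx)$. So the three cases correspond to covariance functionals, the remaining product functionals, and all other functionals. The upper bounds follow from Theorem~\ref{thm:tilt}.

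Let $\mathcal F$ be either the cone of covariance functionals or the cone of product functionals. It is closed, because the norm of a product of two affine functions is comparable to the product of their norms. Put $K^{(r)}=\{L\le-2\Delta\}\cap\{\|\theta\|\le r\}$. If $L\notin\mathcal F$, then for large $r$ no member of $\mathcal F$ is negative on $K^{(r)}$. Otherwise a limit of such members, normalized to unit length, would be non-positive on the half-space $\{L\le-2\Delta\}$, and would thus be a positive multiple of $L$. For small $\eta$ we have $K^{(r)}_\eta\subset\{L\le-\Delta\}$, so Theorem~\ref{thm:main} gives the three lower bounds.

Finally, if $q_L$ does not factor, then it fails to factor on some plane. Indeed, $q_L$ factors exactly when it vanishes on a hyperplane through the origin. If $v\ne0$, that hyperplane can only be $v^\perp$. So there is $x\perp v$ with $x^TVx\ne0$, and the plane spanned by $v$ and $x$ will do. If $v=0$, then $V$ has two eigenvalues of the same strict sign, and their eigenvectors span a suitable plane. Carry out the construction in that plane and append independent standard Gaussian coordinates. Theorem~\ref{thm:main}(c) with $d=2$ gives the bound $c\exp(c\sqrt k)$. \qed

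\section{Finite-sample Analysis of the Mellin Method}\label{app:mellin}

The identity $x\psi'(x)=\beta\psi(x)$ and Gaussian integration by parts give
\begin{equation}\label{eq:ode}
G''+yG'=\beta G .
\end{equation}
Consider any solution of \eqref{eq:ode}, with any complex $\beta$, and write $\beta=\beta_0+\omega^2$. Then $Y=e^{y^2/4}G$ satisfies $Y''=(\omega^2+\beta_0+\frac12+\frac{y^2}4)Y$, and therefore
\begin{equation}\label{eq:volterra}
Y(y)=G(0)\cosh\omega y+G'(0)\frac{\sinh\omega y}\omega+\int_0^y\frac{\sinh\omega(y-x)}\omega\Big(\beta_0+\frac12+\frac{x^2}4\Big)Y(x)\,dx .
\end{equation}

\begin{lemma}\label{lem:right}
Fix $y_0>0$ and let $\omega=(1+\ii)a$. As $a\to\infty$, uniformly for $0\le y\le y_0$,
\[
\frac{G(y)}{G'(y)}=\frac{1+O(1/a)}\omega\qquad\text{and}\qquad|G'(y)|\ge\frac{c\,\xi\,e^{ay}}\tau .
\]
\end{lemma}
\begin{proof}
We have $G(0)=2^{\beta/2}\Gamma(\frac{\beta+1}2)/(2\sqrt\pi)$. The same formula with $\beta+1$ in place of $\beta$ gives $G'(0)$. By Stirling's formula,
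\[
|G(0)|\ge c\sqrt\tau\,e^{-\pi\tau/4},\qquad G'(0)=\omega G(0)(1+O(1/\tau)).
\]
Apply \eqref{eq:volterra} with $\beta_0=1$. Since $|\sinh\omega x|$ and $|\cosh\omega x|$ are at most $e^{ax}$ for $x\ge0$, Gronwall's inequality gives $|Y(y)|\le C|G(0)|e^{ay}$. Substituting this into \eqref{eq:volterra} and its derivative yields
\[
Y(y)=G(0)e^{\omega y}(1+O(1/a)),\qquad Y'(y)=\omega G(0)e^{\omega y}(1+O(1/a)).
\]
Both claims follow, because $G'=e^{-y^2/4}(Y'-yY/2)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pi}]
Constants may depend on $\Delta,\sigma,R,\gamma$. Let
\[
n\ge de^{\pi\tau/2}=d\exp\big(\pi(1+\gamma)^2\sigma^2\Lambda^2/\Delta^2\big).
\]
Let $\Sigma_j$ denote the covariances after noise has been added, and put $t_j=\inr v{\mu_j}$ and $s_j=v^T\Sigma_jv$. Then $s_j\ge\gamma\sigma^2$ for all $j$, $s_1\le(1+\gamma)\sigma^2$, and the fourth moments remain bounded.

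For a grid point $b$, let $y_j=(t_j-b)/\sqrt{s_j}$, and write $\E_j$ for expectation under component $j$. Homogeneity and Gaussian integration by parts give
\begin{gather*}
A_j:=\E_j\psi'(T-b)=s_j^{\ii\tau/2}G'(y_j),\qquad B_j:=\E_j\psi(T-b)=s_j^{\beta/2}G(y_j),\\
\E_j[X\psi(T-b)]=B_j\mu_j+A_j\Sigma_jv .
\end{gather*}
Let $\hat A,\hat B,\hat H$ be the sample averages of $\psi'(T-b)$, $\psi(T-b)$ and $X\psi(T-b)$. We have $|\psi'|\le|\beta|$ and $|\psi(x)|\le|x|$. So the mean squared errors of these averages, summed over the $O(a)$ grid points, are at most $Ca\tau^2d/n=o(\xi^2)$. With probability $1-o(1)$, all of them are within $\xi$ of their expectations. We work on this event.

If $b\ge t_1-\Delta$, then Lemma~\ref{lem:left} gives $|A_j|\le\xi$ and $|B_j|\le\xi\sqrt{s_j}$ for $j\ne1$. For every unit vector $u$, Cauchy--Schwarz gives
\[
\sum_j\alpha_j\big(\sqrt{s_j}\,|\inr u{\mu_j}|+|u^T\Sigma_jv|\big)\le2\big(\E T^2\;\E\inr uX^2\big)^{1/2}\le C .
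\]
Hence, for all grid points $b\ge t_1-\Delta$,
\begin{equation}\label{eq:ABH}
\hat A=\alpha_1A_1+O(\xi),\qquad\hat B=\alpha_1B_1+O(\xi),\qquad\hat H=\hat B\mu_1+\hat A\,\Sigma_1v+O(\xi),
\end{equation}
where the last error is measured in Euclidean norm.

We next locate the selected point. If $b\ge t_1$, then $|A_1|\le\xi$, so $b$ fails the test. Now take the grid point in $[t_1-\Delta,t_1-\Delta+1/a)$. It has $ay_1\ge\sqrt{1+\gamma}\,\Lambda-C$. By Lemma~\ref{lem:right} with $y_0=\Delta/(\sigma\sqrt\gamma)$,
\[
\alpha_1|A_1|\ge\frac{c\,\xi}{\tau\epsilon}\,e^{(\sqrt{1+\gamma}-1)\Lambda}\ge\frac{2\tau\xi}\epsilon
\]
for large $\Lambda$, so this point passes the test. The selected $b$ therefore lies in $[t_1-\Delta,t_1)$.

At the selected point, divide \eqref{eq:ABH} by $\hat A$ and take imaginary parts. The real vector $\Sigma_1v$ drops out, and Lemma~\ref{lem:right} gives
\[
\im\frac{\hat H}{\hat A}=\mu_1\im\frac{\hat B}{\hat A}+O(\epsilon/\tau),\qquad
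\im\frac{\hat B}{\hat A}=\im\frac{B_1}{A_1}+O(\epsilon/\tau)=-\frac{\sqrt{s_1}}{2a}(1+o(1)).
\]
The output is the ratio of these two quantities. Its error is $O(a\epsilon/\tau)=O(\epsilon/a)$, which is at most $\epsilon$ for large $\Lambda$.
\end{proof}

\section{Optimality of the Mellin Method}\label{app:pi}

By scaling we may take $\sigma=1$. Constants in this appendix depend only on $\Delta$. The lower bound rests on the fact that the target and its mirror image, taken together, are nearly a signed mixture of centered Gaussians. Let $p(x)=\phi(x-\Delta)+\phi(x+\Delta)$.

\begin{lemma}\label{lem:mirror}
For every $\tau=2a^2\ge1$ there is a real function $\nu$ on $\R$ such that, with $\mathcal E=p-\int\phi_{e^{2r}}\,\nu(r)\,dr$,
\[
\int(1+e^{4r})|\nu(r)|\,dr\le C\tau e^{a\Delta},\qquad\int(1+x^6)\,\mathcal E(x)^2\,dx\le C\tau^4e^{2a\Delta-\pi\tau/2}.
\]
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_1+\ii\lambda_2$. For $\lambda_2<1$, define
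\[
M(\lambda)=\int|x|^{\ii\lambda}\phi(x)\,dx=\frac{2^{\ii\lambda/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+\ii\lambda}2\Big),\qquad
J_\lambda(y)=\frac1{M(\lambda)}\int|x|^{\ii\lambda}\phi(x-y)\,dx .
\]
The function $J_\lambda$ solves \eqref{eq:ode} with $\beta=\ii\lambda$, $J_\lambda(0)=1$ and $J_\lambda'(0)=0$. This follows from integration by parts when $\lambda_2<-1$, and from analytic continuation otherwise. As the solution of this initial value problem, $J_\lambda(\Delta)$ extends to an entire function of $\lambda$.

Apply \eqref{eq:volterra} with $\omega^2=\ii\lambda_1$ and $\re\omega=\sqrt{|\lambda_1|/2}$. Since $|\sinh(\omega x)/\omega|\le xe^{x\re\omega}$, Gronwall's inequality gives
\begin{equation}\label{eq:J}
|J_\lambda(\Delta)|\le Ce^{\Delta\sqrt{|\lambda_1|/2}}\qquad\text{for }|\lambda_2|\le5.
\end{equation}
In the same strip, the entire function $\chi(\lambda)=\int_{-\tau}^\tau\phi(\lambda-x)\,dx$ satisfies
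\[
|\chi(\lambda)|\le Ce^{-(|\lambda_1|-\tau)_+^2/2},\qquad|1-\chi(\lambda)|\le Ce^{-(\tau-|\lambda_1|)_+^2/2}.
\]
Define
\[
\nu(r)=\frac1\pi\int_\R e^{-\ii\lambda r}J_\lambda(\Delta)\chi(\lambda)\,d\lambda ,
\]
which is real by conjugate symmetry. Moving the contour to $\lambda_2=\pm5$ gives $|\nu(r)|\le C\tau e^{a\Delta}e^{-5|r|}$. This proves the first bound.

By Fourier inversion, for $-5<\lambda_2<1$,
\[
\int|x|^{\ii\lambda}\mathcal E(x)\,dx=2M(\lambda)J_\lambda(\Delta)\big(1-\chi(\lambda)\big).
\]
On the lines $\lambda_2=1/2$ and $\lambda_2=-5/2$, Stirling's formula gives $|M(\lambda)|\le C(1+|\lambda_1|)^2e^{-\pi|\lambda_1|/4}$. Write $|\lambda_1|=\tau+t$ and use \eqref{eq:J}. On these lines, the right side is at most
\[
C\tau^2e^{a\Delta-\pi\tau/4}\cdot(1+|t|)^2\exp\big(-\tfrac\pi4t+\Delta\sqrt{|t|}-\tfrac12(-t)_+^2\big)
\]
in modulus. The factor depending on $t$ is square integrable over $\R$. By Plancherel's theorem in the variable $\log|x|$, the squared $L^2$ norm of the left side along a line is a constant times $\int|x|^{1-2\lambda_2}\mathcal E(x)^2\,dx$. The two lines give the weights $1$ and $x^6$.
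\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pi}]
Fix $\gamma\in(0,1)$, and apply Lemma~\ref{lem:mirror} with $a=(1-\gamma)\Lambda/\Delta$. Write $\R^d=\R\times\R^{d-1}$, with $v$ spanning the first factor. We hide a shift of the target in an unknown unit direction $u\in\R^{d-1}$.

For a function $f$ on $\R$, let $\mathcal A_uf$ be the density of the signed mixture
\[
\int\N\big(tu,\ I-\tfrac12uu^T\big)\,f(t)\,\phi_{1/2}(t)\,dt .
\]
Then $\mathcal A_u1$ is the standard Gaussian density. By Cauchy--Schwarz,
\begin{equation}\label{eq:contract}
\int\frac{(\mathcal A_uf)^2}{\mathcal A_u1}\le\int f^2\phi_{1/2}.
\end{equation}
Let $\epsilon'=5\epsilon\le1$ and $f_0(t)=e^{2\epsilon't-\epsilon'^2}-1$, so that $\mathcal A_u(1+f_0)$ is the density of $\N(\epsilon'u,I)$. Let $f_1$ equal $f_0$ on $\{|t-\epsilon'/2|\le2\sqrt\tau\}$ and vanish elsewhere. By symmetry about $\epsilon'/2$ and Gaussian tail bounds,
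\[
\int f_1\phi_{1/2}=0,\qquad|f_1|\le\varrho:=e^{4\epsilon'\sqrt\tau}-1,\qquad\int f_1^2\phi_{1/2}\le C,\qquad\int(f_0-f_1)^2\phi_{1/2}\le Ce^{-2\tau}.
\]
As $\epsilon\to0$ we have $\varrho\le\epsilon e^{o(\Lambda)}$, and so
\begin{equation}\label{eq:budget}
\alpha\varrho\int(1+e^{4r})|\nu(r)|\,dr\le e^{-\gamma\Lambda+o(\Lambda)}\le\tfrac14 .
\end{equation}

Let $q$ be the Student density with five degrees of freedom. It is a mixture of centered Gaussians, has a finite fourth moment, and satisfies $1/q\le C(1+x^6)$. Put $\alpha_*=1-2\alpha-\alpha\varrho\|\nu\|_1\ge1/4$, and define
\[
P_u=\alpha\,p\otimes\mathcal A_u(1+f_0)+\alpha\int\phi_{e^{2r}}\otimes\mathcal A_u\big(\varrho|\nu(r)|-\nu(r)f_1\big)\,dr+\alpha_*\,q\otimes\mathcal A_u1 .
\]
This is a Gaussian mixture with non-negative weights and total mass $1$. Its target is $\N((\Delta,\epsilon'u),I)$, with weight $\alpha$. Every other component has mean $0$ or $-\Delta$ along $v$. The fourth moment along $v$ is bounded by \eqref{eq:budget}. The fourth moments in orthogonal directions are bounded because $|f_1|\le\varrho$. So \eqref{eq:class} holds, with room to spare, when $R\ge R_0(\Delta)$.

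Let $P_0$ be given by the same formula with $f_0$ and $f_1$ replaced by $0$. It does not depend on $u$, it is at least $\frac14q\otimes\mathcal A_u1$, and
\[
P_u-P_0=\alpha\,p\otimes\mathcal A_u(f_0-f_1)+\alpha\,\mathcal E\otimes\mathcal A_uf_1 .
\]
By \eqref{eq:contract} and Lemma~\ref{lem:mirror},
\[
\mathrm{KL}(P_u\|P_0)\le\chi^2(P_u\|P_0)\le C\tau^4e^{2a\Delta-\pi\tau/2}=e^{-\pi a^2+O(a)} .
\]

The unit sphere of $\R^{d-1}$ contains at least $\max(2,e^{cd})$ points at mutual distance at least $1/2$. The corresponding target means are more than $2\epsilon$ apart. Fano's inequality, or the two-point bound when $d$ is bounded, shows that success with probability $2/3$ requires
\[
n\ge c\,d\,e^{\pi a^2-O(a)}=d\exp\Big(\big(\pi(1-\gamma)^2-o(1)\big)\frac{\Lambda^2}{\Delta^2}\Big).
\]

It remains to make the mixtures finite. For each of the finitely many $u$, replace the mixing distribution of the non-target components by the empirical distribution of $k$ independent draws from it. As $k\to\infty$, the law of large numbers and Scheff\'e's lemma show that the fourth moments converge and that the mixture converges to $P_u$ in total variation. An estimator that succeeds on all finite mixtures satisfying \eqref{eq:class} thus succeeds on each $P_u$. Letting $\gamma\to0$ completes the proof.
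\end{proof}

\end{document}
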